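\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\title[A short proof for weighted sample covariance matrices]{A short proof of the Marchenko--Pastur law for a weighted sample covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y_1,\dots,Y_N$ be i.i.d.\ standard Gaussian vectors in $\R^p$, with $p/N\to\gamma\in(0,\infty)$, and let $w_i=\phi_N(Y_i)$ be uniformly bounded nonnegative weights which converge in law. We give a short self-contained proof that the empirical spectral distribution of $\frac1N\sum_iw_iY_iY_i^\top$ converges almost surely to a generalized Marchenko--Pastur law. This contains the main theorem of a recent paper of P\'ech\'e. The proof rests on a deterministic inequality, by which the Legendre transform of the log-determinant is a sum of $N$ scalar terms up to a bounded error. The Marchenko--Pastur equation is obtained by differentiating the law of large numbers for this sum. The same proof applies to independent centered coordinates with unit variance and uniformly bounded fourth moments.
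\end{abstract}
\maketitle

\section{Model and results}

The empirical spectral distribution (ESD) of a weighted sample covariance matrix
$$M_N=\frac1N\sum_{i=1}^Nw_i\,Y_iY_i^\top,\qquad Y_i\in\R^p,$$
has been understood since \cite{MP} when the weights $w_i$ are independent of the vectors $Y_i$ (see also \cite{SB}). In statistics, a weight is more often computed from the observation that it multiplies. P\'ech\'e \cite{Peche} recently considered bounded weights of this kind, and showed that the dependence does not affect the limiting ESD. The purpose of this article is to give a simpler proof of this fact. We begin with the Gaussian model of \cite{Peche}.

\begin{assumption}\label{ass:gauss}\leavevmode
\begin{enumerate}
\item $Y_1,\dots,Y_N$ are i.i.d.\ with law $\mathcal N(0,I_p)$, and $p=p(N)$ satisfies $p/N\to\gamma\in(0,\infty)$.
\item $w_i=g(|\pi Y_i|^2/k)$, where $\pi$ is a deterministic orthogonal projector of rank $k=k(N)\to\infty$.
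\item $g$ maps $\R_+$ into a compact subset of $(0,\infty)$. It is continuous except at $1$, where it has distinct one-sided limits $g(1^-)=a$ and $g(1^+)=b$.
\end{enumerate}
\end{assumption}

We write $\mu_{M_N}=\frac1p\sum_{i=1}^p\delta_{\lambda_i}$, where the $\lambda_i$ are the eigenvalues of $M_N$.

\begin{theorem}[{\cite[Theorem 1]{Peche}}]\label{thm:gauss}
Suppose that Assumption \ref{ass:gauss} holds, and set $H=\frac12\delta_a+\frac12\delta_b$. Then $\mu_{M_N}$ converges weakly, almost surely, to a deterministic probability measure $\mu$ on $\R_+$. Its Stieltjes transform $m(z)=\int\frac{d\mu(\lambda)}{\lambda-z}$ satisfies
\begin{equation}\label{eq:main}
m(z)=-\Big(z-\int\frac{t\,dH(t)}{1+\gamma\,t\,m(z)}\Big)^{-1},\qquad z\in\C^+.
\end{equation}
\end{theorem}

The same argument proves a universality statement.

\begin{assumption}\label{ass:uni}
There are constants $\kappa,K$, independent of $N$, such that:
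\begin{enumerate}
\item $Y_1,\dots,Y_N\in\R^p$ are i.i.d., with independent centered coordinates of variance $1$ and fourth moment at most $\kappa$, and $p/N\to\gamma\in(0,\infty)$.
\item $w_i=\phi_N(Y_i)$ for a measurable function $\phi_N:\R^p\to[0,K]$, and $w_1$ converges in law to a probability measure $H$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:uni}
Under Assumption \ref{ass:uni}, $\mu_{M_N}$ converges weakly, almost surely, to a deterministic probability measure on $\R_+$ whose Stieltjes transform satisfies \eqref{eq:main}.
\end{theorem}

\begin{remark}
Theorem \ref{thm:uni} contains \cite[Theorem 7]{Peche}, which gives convergence in probability for sub-Gaussian coordinates and weights bounded away from $0$. It also gives the limiting ESD when $k$ is fixed \cite[Proposition 4]{Peche}, since the law of $w_1$ then does not depend on $N$. We do not consider the outliers studied in \cite{Peche}.
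\end{remark}

Let us recall the known proofs. In \cite{Peche}, Theorem \ref{thm:gauss} is reduced to the Marchenko--Pastur theorem for independent weights. One resamples the radii $|\pi Y_i|$, and controls the resulting L\'evy distance by a trace inequality and the inequalities of Hanson--Wright and Rosenthal. The sub-Gaussian case is treated there by a second argument, the leave-one-out resolvent method. That method also underlies Yaskov's short proof in the unweighted case \cite{YaskovShort} and the proof of Xie's theorem \cite[Theorem 2.5]{Xie}. The latter implies both statements above when applied to the vectors $\sqrt{w_i}\,Y_i$, and Xie traces it back to \cite{YaskovUni}. Our contribution is therefore the proof, not the statements.

In the resolvent method one fixes the spectral parameter, and the trace of the resolvent is unknown. One must compare $N+1$ resolvents, derive an approximate self-consistent equation, and show that this equation determines its solution. Here we fix the trace and let the spectral parameter move, while the vectors are added one at a time. Each quadratic form that appears is then close to a number known in advance, so there is no equation to solve. A telescoping inequality (Proposition \ref{prop:det}) shows that moving the parameter has a bounded total cost. The only matrix identity needed is $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A$, and the only estimate on quadratic forms is their variance. No result from random matrix theory is used, not even the case of independent weights.

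The ingredients have precedents. The vectors are already added one at a time in \cite{MP}. A real spectral parameter which moves so as to keep the Stieltjes transform fixed is the soft spectral edge of Srivastava and Vershynin \cite{SV}. They derived it from the barrier method of \cite{BSS} and used it to bound extreme eigenvalues (see also \cite{CT}). These works estimate each displacement of the parameter, a step which we avoid by following a Legendre transform. The link between the Legendre transform of the log-determinant and the $R$-transform appears in \cite{GM,Marcus}, and the comparison of successive maximizers is the ``follow the leader'' argument of online optimization \cite{KV}. We are not aware of an earlier proof of the Marchenko--Pastur law which combines them in this way.

Theorem \ref{thm:gauss} is proved in Section \ref{sec:gauss}. Section \ref{sec:uni} adds the variance computation needed for Theorem \ref{thm:uni}.

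\section{Proof of Theorem \ref{thm:gauss}}\label{sec:gauss}

We write $A+s$ for $A+sI_p$, and $\|\cdot\|$ for the operator norm.

\subsection{Two preliminary lemmas}

The Gaussian law and the form of $g$ are used only in the following lemma.

\begin{lemma}\label{lem:model}
There are constants $K,C$ such that:
\begin{enumerate}
\item[(i)] $0\le w_i\le K$, and $w_1$ converges in law to $H$;
\item[(ii)] $\E(Y_1^\top BY_1-\tr B)^2\le Cp$ for every deterministic real symmetric matrix $B$ with $\|B\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\zeta=|\pi Y_1|^2$ has law $\chi^2_k$. Thus $\zeta/k\to1$ in probability and $\Prob(\zeta=k)=0$, so that $w_1-a\mathbf 1_{\zeta<k}-b\mathbf 1_{\zeta>k}\to0$ in probability. The central limit theorem gives $\Prob(\zeta<k)\to\frac12$, which proves (i) with $K=\sup g$. Diagonalizing $B$ shows that the expectation in (ii) equals $2\tr B^2\le2p$.
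\end{proof}

\begin{lemma}\label{lem:quad}
For each $N$, let $B_1,\dots,B_N$ be real symmetric matrices with $\|B_j\|\le1$, where $B_j$ is a measurable function of $Y_1,\dots,Y_{j-1}$. Then, almost surely,
$$\frac1{N^2}\sum_{j=1}^N\big|Y_j^\top B_jY_j-\tr B_j\big|\longrightarrow0.$$
\end{lemma}

\begin{proof}
Let $\xi_j=|Y_j^\top B_jY_j-\tr B_j|$, and let $\E_{j-1}$ denote the expectation given $Y_1,\dots,Y_{j-1}$. Lemma \ref{lem:model}(ii) gives $\E_{j-1}\xi_j^2\le Cp$, whence $N^{-2}\sum_j\E_{j-1}\xi_j\le\sqrt{Cp}/N\to0$. The variables $\xi_j-\E_{j-1}\xi_j$ are orthogonal, so the second moment of $N^{-2}\sum_j(\xi_j-\E_{j-1}\xi_j)$ is at most $Cp/N^3$. This is summable in $N$, and the lemma follows.
\end{proof}

Taking $B_j=I_p$ and using $w_j\le K$, we get
\begin{equation}\label{eq:trace}
\limsup_{N\to\infty}\frac1p\tr M_N\le K\qquad\text{almost surely.}
\end{equation}

\subsection{Adding the vectors one at a time}

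This step is deterministic. Fix $x\in(0,1)$. For $0\le j\le N$ and $s\ge1$, set
$$A_j=\frac1N\sum_{i\le j}w_iY_iY_i^\top,\qquad F_j(s)=\log\det(A_j+s)-pxs.$$
The function $F_j$ is strictly concave and tends to $-\infty$, so it has a unique maximizer $s_j$ in $[1,\infty)$. In particular $s_0=1/x$ and $F_0(s_0)=-p(1+\log x)$. For $1\le j\le N$, set
$$B_j=(A_{j-1}+s_{j-1})^{-1},\qquad Q_j=\frac1NY_j^\top B_jY_j.$$

\begin{proposition}\label{prop:det}
For any vectors $Y_j$ and any weights $w_j\ge0$,
\begin{equation}\label{eq:key}
0\le F_N(s_N)-F_0(s_0)-\sum_{j=1}^N\log(1+w_jQ_j)\le\log\frac1x.
\end{equation}
If moreover $1+\frac1p\tr M_N<1/x$, then
\begin{equation}\label{eq:level}
\frac1p\tr(A_j+s_j)^{-1}=x\qquad\text{for }0\le j\le N.
\end{equation}
\end{proposition}

\begin{proof}
The determinant formula for a rank one perturbation gives
$$D_j(s):=F_j(s)-F_{j-1}(s)=\log\Big(1+\frac{w_j}NY_j^\top(A_{j-1}+s)^{-1}Y_j\Big).$$
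For $\lambda\ge0$, the function $1/(\lambda+s)$ is decreasing in $s$, while $s/(\lambda+s)$ is nondecreasing. Diagonalizing $A_{j-1}$, we see that $D_j(s)$ is nonincreasing and that $D_j(s)+\log s$ is increasing. The first fact means that $F_j'\le F_{j-1}'$, so $s_j\le s_{j-1}$. We then have
$$D_j(s_{j-1})\le F_j(s_j)-F_{j-1}(s_{j-1})\le D_j(s_j)\le D_j(s_{j-1})+\log\frac{s_{j-1}}{s_j}.$$
These three inequalities hold, respectively, because $s_j$ maximizes $F_j$, because $s_{j-1}$ maximizes $F_{j-1}$, and by the second fact. Since $D_j(s_{j-1})=\log(1+w_jQ_j)$ and $s_0/s_N\le1/x$, summing over $j$ gives \eqref{eq:key}.

Under the additional hypothesis, Jensen's inequality and $\tr A_j\le\tr M_N$ yield $\frac1p\tr(A_j+1)^{-1}\ge(1+\frac1p\tr A_j)^{-1}>x$, that is, $F_j'(1)>0$. Hence $s_j>1$ and $F_j'(s_j)=0$, which is \eqref{eq:level}.
\end{proof}

\subsection{Law of large numbers and conclusion}

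Let $x\in J:=(0,\frac1{K+1})$. To display the dependence on $x$, we write
$$\sigma_N(x)=s_N,\qquad L_N(x)=\frac1pF_N(s_N)=\max_{s\ge1}\Big(\frac1p\log\det(M_N+s)-xs\Big).$$
The matrix $B_j$ has norm at most $1$ and is a measurable function of $Y_1,\dots,Y_{j-1}$. By \eqref{eq:trace} and \eqref{eq:level}, almost surely for $N$ large, $\tr B_j=px$ for all $j$. Lemma \ref{lem:quad} therefore shows that, almost surely,
$$\frac1N\sum_{j=1}^N\big|\log(1+w_jQ_j)-\log(1+\gamma xw_j)\big|\le\frac KN\sum_{j=1}^N|Q_j-\gamma x|\longrightarrow0.$$
This bound holds whatever the relation between $w_j$ and $Y_j$, which is why their dependence is harmless.

For each $N$, the variables $\log(1+\gamma xw_j)$ are i.i.d.\ with values in $[0,\gamma K]$. By Hoeffding's inequality \cite{Hoeffding}, their average differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2N\epsilon^2/(\gamma K)^2)$. This mean converges by Lemma \ref{lem:model}(i). Using the Borel--Cantelli lemma and dividing \eqref{eq:key} by $p$, we obtain, almost surely,
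\begin{equation}\label{eq:lln}
L_N(x)\longrightarrow L(x):=-1-\log x+\frac1\gamma\int\log(1+\gamma tx)\,dH(t).
\end{equation}

From now on we fix an outcome for which \eqref{eq:trace} holds and \eqref{eq:lln} holds for all rational $x\in J$. We first differentiate \eqref{eq:lln}. Choosing $s=\sigma_N(x)$ in the maximum defining $L_N(y)$ gives $L_N(y)\ge L_N(x)-(y-x)\sigma_N(x)$. Thus, for rationals $u<x<v$ in $J$,
$$\frac{L_N(x)-L_N(v)}{v-x}\le\sigma_N(x)\le\frac{L_N(u)-L_N(x)}{x-u}.$$
Letting $N\to\infty$ and then $u,v\to x$, we find that
$$\sigma_N(x)\longrightarrow\sigma(x):=-L'(x)=\frac1x-\int\frac{t\,dH(t)}{1+\gamma tx}.$$
Note that $\sigma(x)\ge1/x-K>1$ on $J$.

By \eqref{eq:trace}, the measures $\mu_{M_N}$ on $\R_+$ are tight. Let $\mu$ be a limit point, and let $m$ be its Stieltjes transform, which is holomorphic on $\C\setminus\R_+$. For $j=N$, identity \eqref{eq:level} reads $\int(\lambda+\sigma_N(x))^{-1}d\mu_{M_N}(\lambda)=x$. The integrand converges uniformly on $\R_+$, so
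\begin{equation}\label{eq:inverse}
m(-\sigma(x))=x
\end{equation}
for rational $x\in J$, and by continuity for all $x\in J$. This prescribes $m$ on the nondegenerate interval $-\sigma(J)\subset(-\infty,-1)$ in terms of $\gamma$ and $H$ alone. By the identity theorem and Stieltjes inversion, $\mu$ depends neither on the subsequence nor on the outcome. Hence $\mu_{M_N}$ converges weakly to $\mu$ almost surely.

Finally, \eqref{eq:inverse} gives $\sigma(m(z))=-z$ for $z\in-\sigma(J)$. The formula for $\sigma$ defines a holomorphic function on $\C\setminus(-\infty,0]$. The function $m$ maps $\C\setminus\R_+$ into this domain, as it is nonreal off the real axis and positive on $(-\infty,0)$. The identity $\sigma(m(z))=-z$ therefore holds on all of $\C\setminus\R_+$. This is equation \eqref{eq:main}, and Theorem \ref{thm:gauss} is proved. \qed

\section{Universality}\label{sec:uni}

To prove Theorem \ref{thm:uni}, it suffices to check Lemma \ref{lem:model} under Assumption \ref{ass:uni}, since the rest of Section \ref{sec:gauss} then applies unchanged. Part (i) is assumed. For (ii), write $Y_1=(y_1,\dots,y_p)^\top$, so that
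$$Y_1^\top BY_1-\tr B=\sum_rB_{rr}(y_r^2-1)+2\sum_{r<l}B_{rl}\,y_ry_l.$$
The terms on the right are pairwise orthogonal. The second moment of their sum is thus at most
$$\kappa\sum_rB_{rr}^2+4\sum_{r<l}B_{rl}^2\le(\kappa+2)\tr B^2\le(\kappa+2)p.$$
This proves Theorem \ref{thm:uni}. \qed

\begin{remark}
The relation $w_j=\phi_N(Y_j)$ was used twice: to know that $B_j$ depends only on $Y_1,\dots,Y_{j-1}$, and to find the limit of $\frac1N\sum_j\log(1+\gamma xw_j)$. Theorem \ref{thm:uni} therefore remains true when each $w_j\in[0,K]$ is a measurable function of $Y_1,\dots,Y_j$, provided that $\frac1N\sum_j\delta_{w_j}$ converges weakly to a deterministic $H$ almost surely. The leave-one-out method does not apply directly to such weights, because removing the $j$th term of $M_N$ no longer removes its dependence on $Y_j$.
\end{remark}

\end{document}
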